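\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\TI}{\mathrm{TI}}
\newcommand{\CI}{\mathrm{CI}}

\title{Optimal Cooperative Inference by Comparing Scalings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A teacher and a learner who reason about each other can sometimes communicate without error through ambiguous data. The representation theorem of Yang et al.\ says when: their shared likelihood matrix must have exactly one positive diagonal or, equivalently, be triangular up to permutations. We give a short, self-contained proof of the whole theorem, including the convergence needed to define the Cooperative Index. One inequality between two scalings of a matrix shows that the iterates form a Cauchy sequence, and sorting the row multipliers of a late iterate produces the triangular form. The proof needs no relative entropy, subsequences, Birkhoff--von Neumann decomposition, or induction on the dimension.
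\end{abstract}

\section{INTRODUCTION}

Agents who choose and interpret data with each other in mind appear in models of teaching \citep{shafto2014} and of language \citep{frank2012}. \citet{yang2018} measured the success of such a pair by a Cooperative Index, and their representation theorem identifies the square likelihood matrices whose index is one. Their proof has three substantial parts: the convergence theorem of \citet{sinkhorn1967}, the Birkhoff--von Neumann decomposition of the limit, and an induction with several cases that puts the matrix in triangular form. Each part can be shortened by known methods. Even then, one has to show that the iteration has only one accumulation point, and to construct the triangular order by a separate combinatorial argument.

In this paper we settle both matters by comparing the multipliers that the iteration applies to rows and columns. Splitting them at a threshold shows that two iterates are close whenever their row and column sums are close. Sorting them gives the triangular order. No result from the literature is used as a step in the proof.

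Section~\ref{sec:index} recalls the Cooperative Index. Section~\ref{sec:scaling} proves the comparison inequality and deduces convergence, and Section~\ref{sec:optimal} proves the representation theorem. Section~\ref{sec:related} compares the argument with earlier ones and credits the ideas it borrows. Section~\ref{sec:discussion} concludes.

\section{THE COOPERATIVE INDEX}\label{sec:index}

We work under the assumptions of the original theorem: there are $n$ data sets and $n$ concepts, and both priors are uniform. The agents share a nonnegative $n\times n$ matrix $\mM$, with a row for each data set and a column for each concept.

\begin{definition}[Positive diagonal]
A permutation $\sigma$ of $\{1,\dots,n\}$ gives a \textit{positive diagonal} of $\mM$ if $\mM_{i,\sigma(i)}>0$ for every $i$. We call $\mM$ \textit{upper-triangular} if $\mM_{i,i}>0$ for every $i$ and $\mM_{i,j}=0$ whenever $i>j$.
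\end{definition}

Throughout, $\mM$ has at least one positive diagonal. It therefore has no zero row or column, and the following normalizations are defined.

\begin{definition}[Cooperative Index]
Put $\mT^{(0)}=\mM$. For $k\geq1$, obtain the learner's matrix $\mL^{(k)}$ by dividing each row of $\mT^{(k-1)}$ by its sum, and the teacher's matrix $\mT^{(k)}$ by dividing each column of $\mL^{(k)}$ by its sum. The \textit{Transmission Index} and, when the limits exist, the \textit{Cooperative Index} are
\[
\TI(\mL,\mT)=\frac1n\sum_{i,j}\mL_{i,j}\mT_{i,j},
\qquad
\CI(\mM)=\TI\Bigl(\lim_{k\to\infty}\mL^{(k)},\ \lim_{k\to\infty}\mT^{(k)}\Bigr).
\]
\end{definition}

We write $\mA^{(1)},\mA^{(2)},\mA^{(3)},\dots$ for the single sequence $\mL^{(1)},\mT^{(1)},\mL^{(2)},\dots$.

\begin{remark}\label{rem:wlog}
Reordering the rows or columns of $\mM$ reorders every iterate in the same way. It does not affect convergence, the index, or the number of positive diagonals. We therefore assume from now on that $\mM_{i,i}>0$ for every $i$.
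\end{remark}

\section{CONNECTION TO MATRIX SCALING}\label{sec:scaling}

In this section we show that the Cooperative Index exists. The main point is that row and column sums control individual entries.

\begin{definition}[Scaling and imbalance]
A \textit{scaling} of $\mA$ is a matrix with entries $u_i\mA_{i,j}/v_j$, where all $u_i$ and $v_j$ are positive. Writing $r_i$ and $c_j$ for row and column sums, the \textit{imbalance} of $\mA$ is
\[
\delta(\mA)=\frac12\sum_i|r_i(\mA)-1|+\frac12\sum_j|c_j(\mA)-1|.
\]
A nonnegative matrix with imbalance zero is \textit{doubly stochastic}.
\end{definition}

The iterates $\mA^{(t)}$ are scalings of $\mM$, and hence of one another.

\begin{proposition}[Comparison inequality]\label{prop:compare}
If $\mB$ is a scaling of a nonnegative matrix $\mA$, then for all $p,q$,
\[
|\mB_{p,q}-\mA_{p,q}|\leq\delta(\mA)+\delta(\mB).
\]
\end{proposition}

\begin{proof}
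Let $\mE=\mB-\mA$, so that $\mE_{i,j}=(u_i-v_j)\mA_{i,j}/v_j$. If $u_p=v_q$, there is nothing to prove. Otherwise choose $\theta$ strictly between $u_p$ and $v_q$, and let $\phi(z)$ be $\frac12$ for $z>\theta$ and $-\frac12$ for $z\leq\theta$. Since $\phi$ is nondecreasing, every product $\mE_{i,j}\bigl(\phi(u_i)-\phi(v_j)\bigr)$ is nonnegative. The product at $(p,q)$ equals $|\mE_{p,q}|$. Hence
\[
|\mE_{p,q}|
\leq\sum_{i,j}\mE_{i,j}\bigl(\phi(u_i)-\phi(v_j)\bigr)
=\sum_i\phi(u_i)\,r_i(\mE)-\sum_j\phi(v_j)\,c_j(\mE)
\leq\delta(\mA)+\delta(\mB),
\]
where the last step uses $|\phi|=\frac12$ and the triangle inequality.
\end{proof}

\begin{theorem}[Convergence, first proved by \citealp{sinkhorn1967}]\label{thm:converge}
The sequence $\mA^{(t)}$ converges to a doubly stochastic matrix $\mS$ with $\mS_{i,i}>0$ for every $i$.
\end{theorem}

\begin{proof}
Let $\pi_t=\prod_i\mA^{(t)}_{i,i}\in(0,1]$. The next step divides the rows, or the columns, of $\mA^{(t)}$ by their sums $s_1,\dots,s_n$. These add up to $n$, because $\mA^{(t)}$ is normalized in the other direction. The function $g(s)=se^{1-s}$ increases strictly to $g(1)=1$ and then decreases strictly, so
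\[
\frac{\pi_t}{\pi_{t+1}}=\prod_i s_i=\prod_i g(s_i)\leq\min_i g(s_i)\leq1.
\]
Thus $\pi_t$ is nondecreasing and has a positive limit. The left side therefore tends to $1$, which forces every $s_i$ to tend to $1$. That is, $\delta(\mA^{(t)})\to0$. By Proposition~\ref{prop:compare}, each entry of $\mA^{(t)}$ forms a Cauchy sequence. The limit $\mS$ has $\delta(\mS)=0$ and $\prod_i\mS_{i,i}\geq\pi_1>0$.
\end{proof}

\section{OPTIMAL COOPERATIVE INFERENCE}\label{sec:optimal}

We can now prove Theorem~4.10 of \citet{yang2018}.

\begin{theorem}[Representation theorem]\label{thm:main}
For a nonnegative square matrix $\mM$ that has a positive diagonal, these conditions are equivalent:
\begin{enumerate}
\item[(a)] $\CI(\mM)=1$;
\item[(b)] the positive diagonal of $\mM$ is unique;
\item[(c)] $\mM$ can be made upper-triangular by permuting its rows and its columns.
\end{enumerate}
\end{theorem}

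\begin{proof}
Arrange $\mM$ as in Remark~\ref{rem:wlog}, and let $\mS$ be the limit in Theorem~\ref{thm:converge}. Then
\[
\CI(\mM)=\frac1n\sum_{i,j}\mS_{i,j}^2\leq\frac1n\sum_{i,j}\mS_{i,j}=1,
\]
with equality exactly when every entry of $\mS$ is $0$ or $1$. Since $\mS_{i,i}>0$ and each row sums to $1$, condition (a) says that $\mS$ is the identity matrix $\mI$.

\medskip
$(a)\Rightarrow(c)$. Write $\mA^{(t)}_{i,j}=u^{(t)}_i\mM_{i,j}/v^{(t)}_j$. If $i\neq j$ and $\mM_{i,j}>0$, then $\mA^{(t)}\to\mI$ gives
\begin{equation}\label{eq:ratio}
\frac{u^{(t)}_i}{u^{(t)}_j}
=\frac{\mM_{j,j}}{\mM_{i,j}}\cdot\frac{\mA^{(t)}_{i,j}}{\mA^{(t)}_{j,j}}
\longrightarrow0.
\end{equation}
Fix $t$ at which these finitely many ratios are all below $1$. Sort the indices by increasing $u^{(t)}_i$, breaking ties arbitrarily, and put both the rows and the columns in this order. The main diagonal stays positive, and every other positive entry lies above it.

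\medskip
$(c)\Rightarrow(b)$. A positive diagonal of an upper-triangular matrix has $\sigma(i)\geq i$ for every $i$. As $\sum_i\sigma(i)=\sum_i i$, the permutation $\sigma$ is the identity.

\medskip
$(b)\Rightarrow(a)$. Draw an arrow $i\to j$ when $i\neq j$ and $\mS_{i,j}>0$. If $\mS\neq\mI$, there is an arrow. Whenever an arrow enters $j$, the sum of column $j$ forces $\mS_{j,j}<1$, and then the sum of row $j$ forces an arrow to leave $j$. Following arrows until an index repeats gives a cycle of length at least two. The permutation that advances along this cycle and fixes all other indices gives a positive diagonal of $\mS$ other than the main one. Zeros of $\mM$ remain zeros in $\mS$, so this is also a second positive diagonal of $\mM$, contradicting (b).
\end{proof}

This completes the proof. The comparison inequality also tells us how accurate a finite run of the iteration is.

\begin{remark}\label{rem:error}
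Apply Proposition~\ref{prop:compare} to $\mA^{(t)}$ and $\mA^{(t')}$, and let $t'\to\infty$. This gives
\begin{equation}\label{eq:error}
\max_{i,j}|\mA^{(t)}_{i,j}-\mS_{i,j}|\leq\delta(\mA^{(t)}).
\end{equation}
Now use $xy-s^2=(x-s)y+s(y-s)$ entry by entry. The entries of $\mT^{(k)}$ sum to $n$, as do those of $\mS$, so
\[
\bigl|\TI(\mL^{(k)},\mT^{(k)})-\CI(\mM)\bigr|\leq\delta(\mL^{(k)})+\delta(\mT^{(k)}).
\]
\end{remark}

\begin{example}
Example~4.7 of \citet{yang2018} has
\[
\mM=\begin{pmatrix}1&1\\0&1\end{pmatrix},
\qquad
\mL^{(k)}=\begin{pmatrix}1-\frac1{2k}&\frac1{2k}\\[2pt]0&1\end{pmatrix}.
\]
The row multipliers of $\mL^{(k)}$ have ratio $u_1/u_2=\frac1{2k}$, so sorting them gives the triangular order from the first step. Also $\delta(\mL^{(k)})=\frac1{2k}$, so \eqref{eq:error} holds with equality for every $\mL^{(k)}$.
\end{example}

\section{RELATED WORK}\label{sec:related}

Theorem~\ref{thm:main} is due to \citet{yang2018}. \citet{wang2019} recover $(c)\Rightarrow(a)$ by showing that entries on no positive diagonal do not influence the limit. They also prove $\CI(\mM)\geq1/d$ for a matrix with $d$ positive diagonals, which gives $(b)\Rightarrow(a)$. Both arguments build on Sinkhorn--Knopp convergence, and the second uses the Birkhoff--von Neumann theorem. The equivalence of (b) and (c) is a classical fact about bipartite graphs with a unique perfect matching; see \citet{godsil1985}.

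Convergence has many proofs, including those of \citet{csiszar1975}, \citet{pretzel1980}, and \citet{brossard2018}; \citet{idel2016} gives a survey. The shortest complete proof of Theorem~\ref{thm:main} that we can assemble from earlier work has three stages.
\begin{enumerate}
\item Following Csisz\'ar, use a monotone quantity to show that the row and column sums tend to one. Extract a convergent subsequence. Then show that the relative entropy between its limit and the iterates is monotone and tends to zero, and deduce that the whole sequence converges.
\item Show that every positive diagonal survives in the limit, giving $(a)\Rightarrow(b)$. Show that a triangular doubly stochastic matrix is the identity, giving $(c)\Rightarrow(a)$.
\item For $(b)\Rightarrow(c)$, show that the directed graph of off-diagonal positive entries has no cycle, follow arrows to find a sink, and remove sinks inductively.
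\end{enumerate}
Our proof keeps the monotone quantity from the first stage and the cycle argument from the third. The rest of the first stage is replaced by Proposition~\ref{prop:compare}, a single finite sum in which entries tending to zero need no special care. The second stage and the induction are replaced by the ratio \eqref{eq:ratio} and the immediate implication $(c)\Rightarrow(b)$.

The parts we keep are not new. The increasing diagonal product is used by \citet{yang2018}, following \citet{sinkhorn1967}, and \citet{linial2000} use the permanent in the same way. The function $se^{1-s}$ comes from P\'olya's proof of the inequality of arithmetic and geometric means. Turning a cycle into a second diagonal is the usual alternating-cycle argument of matching theory.

The two replacements also have relatives. Proposition~\ref{prop:compare} is a quantitative form of the classical uniqueness of a doubly stochastic scaling; see \citet{pukelsheim2014} for uniqueness and for an analysis of the iteration through the $\ell_1$ error of its sums. With $\phi=\log$, the identity in its proof is a familiar formula for symmetrized relative entropy, used for example in the proof of Lemma~3.5 of \citet{wang2026}. Choosing a bounded step function removes the need to bound the multipliers. \citet{franks2022} and \citet{hayashi2022} sort multipliers to certify that a matrix has \emph{no} positive diagonal, and Lemma~2.2 of the latter bounds the imbalance from below by summing across a cut. We are not aware of an earlier statement of Proposition~\ref{prop:compare}, or of a proof of the representation theorem by sorting, although so elementary an inequality may well have appeared in the large literature on scaling.

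\section{DISCUSSION}\label{sec:discussion}

We have derived both the existence of the Cooperative Index and the conditions for its optimality from the multipliers of the iteration. The multipliers have a direct meaning for the agents: in the teacher's matrix, $u_i$ is the weight given to data set $i$ beyond its likelihood. Equation~\eqref{eq:ratio} shows how these weights resolve ambiguity when communication is optimal. If data set $i$ is compatible with a concept $j\neq i$, the teacher comes to favor data set $j$ over it by an unbounded factor, which leaves data set $i$ free to signal its own concept. Preferences expressed by numerical weights cannot be circular, and their order is the triangular order of the representation theorem.

\end{document}
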